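# THE OPTIMAL ORDER OF ONE-STEP BARRIER PATH-FOLLOWING WITH PRESCRIBED PARAMETERS

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider primal barrier path-following with a single undamped Newton step per parameter value, and ask how fast it can be made by the choice of the parameters alone. The constraints are linear, the Hessian of the objective is Lipschitz continuous, and the solution satisfies linear independence, strict complementarity and second order sufficiency. For the logarithmic barrier and for the $p$-th power barriers with $p\ge1$, we give a problem-independent cycle of five parameters which yields local convergence with R-order at least $(12/5)^{1/5}=1.1913\ldots$ per Newton step. For the logarithmic barrier this number is optimal in the worst case. No nonincreasing parameter sequence that is fixed in advance and keeps the iterates strictly feasible attains a higher order uniformly on even an arbitrarily small neighbourhood of a certain one-dimensional quadratic program and of its starting point.

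**Keywords:** barrier methods, path-following, Newton's method, order of convergence.

**Mathematics Subject Classification:** 49M15, 65K05, 90C25, 90C51.

## 1 Introduction

Let $x^*$ be a local solution of

$$(1)\qquad f(x)\to\min!\quad\text{subject to}\quad g_i(x):=a_i^Tx-b_i\le0,\quad i=1,\dots,m,$$

where $x\in\mathbb R^n$ and $\nabla^2f$ is Lipschitz continuous near $x^*$. Put $I_0:=\{i:g_i(x^*)=0\}$. We assume that the vectors $a_i$, $i\in I_0$, are linearly independent, that the multipliers $y_i^*$, $i\in I_0$, are positive, and that

$$(2)\qquad d\ne0,\quad a_i^Td=0\ \ (i\in I_0)\quad\Longrightarrow\quad d^T\nabla^2f(x^*)d>0 .$$

Grossmann [4] analyses a method which performs one Newton step on the penalty/barrier problem with parameter $s_k$ and then puts $s_{k+1}=\nu s_k$. It converges linearly. Remark 4 of [4] suggests that variable factors might accelerate it. We ask what the limit of such an acceleration is. By a *schedule* we mean a nonincreasing sequence $s_k>0$ that tends to zero and is fixed in advance.

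One might expect little gain, since after a strong reduction of the parameter the full Newton step is in general infeasible (M.H. Wright [7]). The superlinear results known to us therefore modify the step.

- Extrapolation along the path goes back to [2]. For the logarithmic barrier, with nonlinear constraints allowed, Dussault and Elafia [1] found $(8/5)^{1/3}=1.1696\ldots$ as the best average order of an extrapolation followed by Newton corrections.
- S.J. Wright [8] obtained superlinear convergence for linear objectives by a line search. This uses the near tangency of the first Newton direction to the path, see Wright and Jarre [9].
- Primal-dual methods and higher order extrapolation reach larger orders [3, 5], using additional variables or derivatives.

We leave the step unchanged. With

$$\kappa:=(12/5)^{1/5},$$

Theorem 1 gives a schedule of R-order at least $\kappa$ for the logarithmic barrier and the $p$-th power barriers, $p\ge1$. For linear constraints this exceeds the order found in [1]. Theorem 2 shows that, for the logarithmic barrier, no schedule is better in the worst case.

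The alternation of centering steps with steps almost to the boundary is borrowed from predictor-corrector methods. Tsuchiya and Monteiro [6] realized it in the affine scaling method by step sizes alone. The balancing of exponents follows [1]. The new ingredients are a preparatory step, which cancels the leading error of the subsequent long step without knowledge of the problem, and the lower bound.

## 2 Barrier embeddings and the Newton step

As in [4], the barrier term $\varphi(g_i(x),s)$ is described by $\partial_t\varphi(t,s)=\psi(t/s)$. For all constraints we take

$$(3)\qquad \psi(r)=|r|^{-\gamma}\quad(r<0),\qquad \gamma=1\ \text{ or }\ \gamma\ge2 .$$

Here $\gamma=1$ gives the logarithmic barrier and $\gamma=p+1$ the $p$-th power barrier. Let $x$ be strictly feasible and $t_i:=-g_i(x)$. Quantities after the step are marked by $+$. The Newton step for the parameter $s$ is

$$(4)\qquad \nabla f(x)+\nabla^2f(x)(x^+-x)+\sum_{i=1}^m\lambda_ia_i=0,\qquad \lambda_i:=\Big(\frac s{t_i}\Big)^{\gamma}\Big(1+\gamma-\gamma\frac{t_i^+}{t_i}\Big).$$

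For $i\in I_0$ put $z_i:=(y_i^*)^{1/\gamma}t_i$ and define $\ell_i$ by $\lambda_i=y_i^*(1+\ell_i)$. Then

$$(5)\qquad z_i^+=\frac{z_i}{\gamma}\Big[1+\gamma-\Big(\frac{z_i}s\Big)^\gamma(1+\ell_i)\Big].$$

**Lemma 1.** *There are a matrix $M$ and a vector $w$, with $w=0$ for $\gamma\ge2$, with the following property. Let $c_0>0$ be fixed, $0<z_i\le c_0s$ for $i\in I_0$, and let $\rho:=\|x-x^*\|+s$ be sufficiently small. Then (4) has a unique solution, and*

$$(6)\qquad \|x^+-x^*\|+\|\ell\|=O(s+\|x-x^*\|^2),\qquad \ell=Mz^++sw+O(\rho^2).$$

**Proof.** Put $\xi:=x^+-x^*$. For $\gamma=1$ let $b:=\sum_{i\notin I_0}a_i/|g_i(x^*)|$, and otherwise let $b:=0$. By Taylor's formula, (4) and (5) form the linear system

$$\nabla^2f(x^*)\xi+\sum_{i\in I_0}y_i^*\ell_ia_i=-sb+O(\rho^2)+O(\rho)\xi,$$

$$-(y_i^*)^{1/\gamma}a_i^T\xi=z_i^+=O(s)+O(s)\ell_i,\qquad i\in I_0,$$

for $(\xi,\ell)$. The matrix on the left is nonsingular by (2) and linear independence. The terms on the right that contain the unknowns perturb it by $O(\rho)$. This proves unique solvability and the first estimate.

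The first right-hand side therefore equals $-sb+O(\rho^2)$. Solving the system with $z^+$ regarded as given yields the second estimate. ∎

## 3 A path-following method with five-step cycles

Put $\omega:=\sqrt{1+\gamma}$ and $q:=\omega/(1+\omega)$, and let

$$V(\sigma):=\{x:\ \|x-x^*\|\le\sigma^{1/4},\ \ |z_i/\sigma-1|\le\sigma^{1/4}\ \ (i\in I_0)\}.$$

### Cyclic path-following Newton algorithm

**Step 1.** Choose a small $\sigma_0>0$ and $x_0\in V(\sigma_0)$. Put $j:=0$.

**Step 2.** Put $\sigma_{j+1}:=\sigma_j^{12/5}\ln(1/\sigma_j)$ and

$$(7)\qquad s_{5j}=s_{5j+1}=s_{5j+2}:=\sigma_j,\quad s_{5j+3}:=\omega^{-1/\gamma}\sigma_j,\quad s_{5j+4}:=q\sigma_j\Big(1+\gamma-\frac{\gamma\sigma_{j+1}}{q\sigma_j}\Big)^{-1/\gamma}.$$

**Step 3.** For $k=5j,\dots,5j+4$ compute $x_{k+1}$ from $x_k$ by (4) with $s=s_k$. Increase $j$ by one and return to Step 2.

For small $\sigma_0$ the sequence (7) is nonincreasing. For the logarithmic barrier a cycle consists of $\sigma,\sigma,\sigma,\sigma/\sqrt2$ and a value slightly above $(1-1/\sqrt2)\sigma$.

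**Theorem 1.** *Let the assumptions of Section 1 and (3) hold. If $\sigma_0$ is sufficiently small, then for every $x_0\in V(\sigma_0)$ all iterates are well defined and strictly feasible, and*

$$(8)\qquad \|x_k-x^*\|\le\sigma_0^{\,\kappa^k/20},\qquad k=0,1,\dots$$

**Proof.** Write $\sigma=\sigma_j$ and $\sigma_+=\sigma_{j+1}$. We show that one cycle maps $V(\sigma)$ into $V(\sigma_+)$. Let $\mathbf 1$ be the vector of ones. If $z=\bar z(\mathbf 1+e)$ with a scalar $\bar z$, and $v:=(\bar z/s)^\gamma$, then (5) gives

$$(9)\qquad z^+=\bar z\Big[\frac{1+\gamma-v}{\gamma}\mathbf 1+\frac{(1+\gamma)(1-v)}{\gamma}e-\frac v\gamma\ell+O(\|e\|^2+\|e\|\|\ell\|)\Big].$$

*The first three steps.* Here $\bar z=\sigma$ and $v=1$. By (6) and (9), two steps reduce $\|e\|+\|x-x^*\|$ from $O(\sigma^{1/4})$ to $O(\sigma^{1/2})$ and then to $O(\sigma)$. From now on $\|x-x^*\|$ and $\|\ell\|$ remain $O(\sigma)$. In the third step $z^+=\sigma\mathbf 1+O(\sigma^2)$, so that

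$$e^+=-\frac\sigma\gamma(M\mathbf 1+w)+O(\sigma^2).$$

*The fourth step.* Here $v=\omega$, and the first two coefficients in (9) equal $q$ and $-\omega q$. Write $z^+=q\sigma(\mathbf 1+e^+)$. Then $\ell=q\sigma M\mathbf 1+sw+O(\sigma^2)$, and

$$qe^+=-\omega qe-\frac\omega\gamma\ell+O(\sigma^2)=\frac\omega\gamma(q\sigma-s)w+O(\sigma^2).$$

The matrix $M$ has cancelled. For $\gamma\ge2$ we have $w=0$. For $\gamma=1$ we have $q=2-\sqrt2$ and $s=\sigma/\sqrt2$. In both cases

$$e^+=-\tfrac12q\sigma w+O(\sigma^2).$$

*The fifth step.* Here $\bar z=q\sigma$ and $v=1+\gamma-\gamma\sigma_+/(q\sigma)=1+\gamma+O(\sigma)$. Hence

$$z^+=\sigma_+\mathbf 1-q\sigma(1+\gamma)(e+\ell/\gamma)+O(\sigma^3).$$

In particular $z^+=O(\sigma^2)$, so $\ell=sw+O(\sigma^2)$. For $\gamma=1$ we have $s=\frac12q\sigma+O(\sigma^2)$, and for $\gamma\ge 2$ again $w=0$. Thus $e+\ell/\gamma=O(\sigma^2)$ and

$$z^+=\sigma_+\mathbf 1+O(\sigma^3).$$

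Since $\sigma^3=o(\sigma_+^{5/4})$ and $\sigma=o(\sigma_+^{1/4})$, the new point belongs to $V(\sigma_+)$. During the cycle the slacks of the active constraints are positive and $\|x_k-x^*\|\le\sigma^{1/4}$. This gives strict feasibility.

Finally, $\Lambda_j:=\ln(1/\sigma_j)$ satisfies $\Lambda_{j+1}=\frac{12}5\Lambda_j-\ln\Lambda_j$. For large $\Lambda_0$ it follows that

$$(5/12)^j\Lambda_j\ge\Lambda_0-O(\ln\Lambda_0)\ge\Lambda_0/2.$$

For $5j\le k\le5j+4$ we have $\kappa^k\le\kappa^4(12/5)^j$, and $8\kappa^4<20$. This proves (8). ∎

**Remark 1.** The set $V(\sigma)$ contains a ball with radius of order $\sigma^{5/4}$ around the path point $x(\sigma)$, because $x(\sigma)$ and its multipliers are within $O(\sigma)$ of their limits [4, Corollary 1]. Relative changes of size $O(\sigma_j^2)$ in (7) are absorbed by the remainders in the proof. Hence the schedule can also be made strictly decreasing.

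**Remark 2.** Theorem 1 does not extend to all embeddings of [4]. Minimize $-\mathrm ex$ subject to $x\le0$, where $\mathrm e=\exp(1)$, and let $x>0$, as on the path. The $p$-th power loss function with $p>2$ gives $x^+\ge\frac{p-2}{p-1}x$. The exponential penalty gives $x^+=x-s+s\,\mathrm e^{1-x/s}\ge x/2$. Both inequalities hold for every $s>0$.

## 4 Sensitivity of the iterates

From now on $\gamma=1$. For $0<\varepsilon\le1/4$ let $\mathcal F_\varepsilon$ be the family of one-dimensional problems

$$(10)\qquad f(x)\to\min!\quad\text{subject to}\quad x\ge0,\qquad f'(x)=1+hx+\phi(x),$$

where $|h-1|\le\varepsilon$ and $\phi$ is smooth, with $\phi(0)=\phi'(0)=0$ and $|\phi''|\le\varepsilon$ on $[0,1]$. These problems satisfy the assumptions of Section 1 with $x^*=0$ and $y^*=1$.

Let $U\subset(0,1]$ be an interval of positive length. A schedule with $s_0\le1$ is called *admissible* if all iterates are positive for all problems in $\mathcal F_\varepsilon$ and all $x_0\in U$. We fix an admissible schedule.

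The letters $m,n,q$ are now free for other use. The constants in $O(\cdot)$ and in the two-sided estimate $\asymp$ are absolute. By $c\ge1$ we denote varying constants that do not depend on the iteration index.

The Newton step reads

$$(11)\qquad x^+=\frac{2sx-x^2(1+\phi(x)-x\phi'(x))}{s+x^2f''(x)} .$$

If $0<x\le1$ and $x^+>0$, then $x<3s$. On $(0,\min\{1,3s\}]$ the function $f'(x)-s/x$ is increasing and concave, and it has a zero in $(0,s]$. Consequently *$x^+$ does not exceed this zero*. In particular all iterates stay in $(0,1]$.

For $\phi=0$ the $j$-th step is given by

$$N_j(x):=\frac{2s_jx-x^2}{s_j+hx^2}.$$

Its fixed point $\zeta_j$ is the positive zero of $s_j-x-hx^2$, and the sequence $\zeta_j$ is nonincreasing. Fix $z_0\in U$ and define the reference iterates $z_{j+1}:=N_j(z_j)$. Put

$$q_j:=z_{j+1}/z_j,\qquad \eta_j:=|q_j-1|.$$

Direct calculation gives

$$q_j-1=\frac{s_j-z_j-hz_j^2}{s_j+hz_j^2},\qquad 2-q_j=\frac{z_j(1+2hz_j)}{s_j+hz_j^2}.$$

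Thus $0<q_j<2$ and $z_j<2s_j$, and $s_j\asymp z_j$ whenever $q_j\le3/2$. Moreover,

$$(12)\qquad |N_j'(x)|\asymp|x-\zeta_j|/s_j\quad(0<x<2s_j),\qquad \eta_j\asymp|z_j-\zeta_j|/s_j .$$

Dots denote derivatives with respect to $h$. Differentiation yields

$$(13)\qquad \dot z_{j+1}=\alpha_j\dot z_j-\beta_j,\qquad \alpha_j=N_j'(z_j)=\frac{2s_j(q_j-1)}{s_j+hz_j^2},\qquad \beta_j=\frac{(1-\eta_j^2)z_j^2}{1+2hz_j},$$

$$(14)\qquad \ddot z_{j+1}=\alpha_j\ddot z_j-\frac{2+O(z_j)}{s_j}\,\dot z_j^2+O(z_j|\dot z_j|+z_j^3).$$

Note that $|\alpha_j|\asymp\eta_j$ and $|\alpha_j|\le2\eta_j$.

**Lemma 2.** *For almost every $h\in[1-\varepsilon,1+\varepsilon]$ there is a constant $c$ such that, for all $j$,*

$$(15)\qquad \eta_j>0,\qquad|\dot z_j|\le c^j\eta_jz_j+z_j^2,\qquad|\ddot z_j|\le c^j|\dot z_j| .$$

**Proof.** By induction, $z_j$ is a rational function of $h$ of degree at most $2^j-1$. Let $R$ be one of the functions $z_j$, $\dot z_j$ and $R_j:=s_j-z_j-hz_j^2$. Unless $R\equiv0$, it has at most $2^{j+3}$ complex zeros and poles. At distance at least $4^{-j}$ from them, $|\dot R|\le8^{j+1}|R|$. The excluded real sets have summable measures. By the Borel–Cantelli lemma, for almost every $h$ we obtain $|\dot R|\le c^j|R|$ for all $j$ and all three functions.

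The case $R=\dot z_j$ gives the last assertion. We have $R_j\not\equiv0$, since $1+4hs_j$ is not the square of a rational function. This gives the first assertion.

For the second, use $R=z_j$ if $\eta_j>1/2$. If $\eta_j\le1/2$, use $|R_j|\asymp\eta_jz_j$ and $\dot R_j=-(1+2hz_j)\dot z_j-z_j^2$. ∎

We fix such an $h$ and turn to the influence of $\phi$. Put $\zeta_{-1}:=1$. Let $J_j$ be the set of values of $x_j$ obtained from all $x_0\in U$ and all those $\phi$ allowed in (10) which vanish on $[0,\zeta_{j-1}]$. These data form a convex set, so $J_j$ is an interval containing $z_j$. Denote its length by $\Delta_j$, and put $W_j:=\max\{z_j,\Delta_j\}$.

We call step $j$ *long* if $q_j\le1/10$, and *short* otherwise.

**Lemma 3.** *We have*

$$(16)\qquad \Delta_{j+1}\ge c^{-1}\Delta_j\max\{\eta_j,\Delta_j/s_j\}.$$

*Further, $W_j\le cz_j$ if $q_j\le3/2$, and $W_{j+1}\ge W_j/c$ if step $j$ is short.*

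**Proof.** For the data defining $J_j$ we have $x_j\le\zeta_{j-1}$, by the observation after (11). Hence step $j$ is unperturbed. It follows that $J_j\subset(0,2s_j)$ and $N_j(J_j)\subset J_{j+1}$.

On the quarter of $J_j$ farthest from $\zeta_j$ we have

$$|x-\zeta_j|\ge\tfrac12\max\{|z_j-\zeta_j|,\Delta_j/2\}.$$

Integrating $|N_j'|$ over this quarter and using (12) proves (16).

If $q_j\le3/2$, then $\Delta_j\le2s_j\le cz_j$. If $q_j>3/2$, then $z_{j+1}>z_j$, and $\Delta_{j+1}\ge\Delta_j/c$ by (16). The remaining assertions follow. ∎

**Lemma 4.** *If step $m$ is long, then $\Delta_{m+1}\ge c^{-m-1}z_m^3$.*

**Proof.** Let $K$ be a large absolute constant. Choose $i\in\{0,\dots,m\}$ maximizing $\prod_{l=i}^m(K\eta_l)$. Since $K\eta_m\ge1$, maximality gives

$$(17)\qquad \prod_{l=i}^m\eta_l\ge K^{-m-1},\qquad \eta_i\ge K^{-1},\qquad\prod_{l=j}^{i-1}\eta_l\le K^{j-i}\quad(j<i).$$

If $i=0$, the assertion follows from (16) and $\Delta_0>0$. Let $i>0$. By (16), (17) and $z_m\le2^mz_i$, it suffices to prove $\Delta_{i+1}\ge c^{-i}z_i^3$.

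First we show that $\rho:=z_i-\zeta_i$ is positive. Since $\eta_{i-1}\le1/K$, we have $s_{i-1}\asymp z_i$, and (12) gives $\zeta_{i-1}-z_i=O(K^{-2}z_i)$. If $z_i\le\zeta_i$, then $\zeta_i\le\zeta_{i-1}$ and (12) imply $\eta_i=O(K^{-2})$. This contradicts (17). Hence $\rho>0$, $s_i\asymp z_i$ and $\rho\asymp\eta_iz_i$.

Fix a smooth function $\chi$ with support in $(-1,1)$, $\chi(0)=0$ and $\chi'(0)=1$. Put

$$\phi=t\phi_0,\qquad \phi_0(x):=\rho^2\chi((x-z_i)/\rho).$$

For $|t|\le1/c$ this perturbation is among those defining $J_{i+1}$. Start from $x_0=z_0$. At $t=0$ we have

$$\partial_tx_{j+1}=\alpha_j\partial_tx_j-d_j,\qquad d_j:=\frac{z_j^2}{s_j+hz_j^2}\big[\phi_0(z_j)+\phi_0'(z_j)(z_{j+1}-z_j)\big].$$

Here $|d_i|\asymp\eta_i\rho z_i^2$. For $j<i$ we have $d_j=O(\rho z_i^2)$, because $d_j=0$ unless $z_j<2z_i$. Taylor's formula and $\phi_0(z_i)=0$ give the sharper bound

$$d_{i-1}=O(K^{-2}z_i^3)=O(\rho z_i^2/K).$$

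With (17) it follows that

$$|\partial_tx_i|\le|d_{i-1}|+O(\rho z_i^2)\sum_{l\ge1}(2/K)^l=O(\rho z_i^2/K).$$

For large $K$ we get $|\alpha_i\partial_tx_i|\le|d_i|/2$. Fix such a $K$. Then $\rho\asymp z_i$ and $|\partial_tx_{i+1}|\asymp z_i^3$.

It remains to pass to finite $t$. In the variables $x/z_i$ and $\tau:=tz_i^2$, the maps (11) for $j\le i$ have uniformly bounded first and second derivatives along the iterates. Indeed, $s_j\ge s_i\asymp z_i$ and $x_j<3s_j$, and $\phi$ equals $\tau$ times a function of $x/z_i$ which has bounded derivatives and is supported in $(0,2)$. Thus

$$|\partial_\tau^2(x_{i+1}/z_i)|\le c^{i},\qquad\text{whereas}\qquad |\partial_\tau(x_{i+1}/z_i)|\asymp1\ \text{ at }\tau=0.$$

Taking $t=\tilde c^{-i}$ with a sufficiently large constant $\tilde c$ moves $x_{i+1}$ by at least $c^{-i}z_i^3$. ∎

## 5 Optimality of the order

**Theorem 2.** *For the logarithmic barrier, let a schedule be admissible for some $\mathcal F_\varepsilon$ and $U$. Then there is a constant $c$ such that*

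$$(18)\qquad \sup_{\mathcal F_\varepsilon,\ x_0\in U}|x_k-x^*|\ge\exp(-c\,\kappa^k),\qquad k=0,1,\dots$$

We prepare the proof by two lemmas. A *block* consists of a maximal run of $n\ge1$ short steps and the following maximal run of $r\ge1$ long steps. Let $k$ be its first index. Then $m:=k+n$ is its first long step, and the next block begins at $k':=m+r$. We disregard finitely many blocks, so that step $k-1$ is long and all $z_j$ concerned are small.

Put $z:=z_m$, $C_j:=-\ln\Delta_j$ and

$$L:=-\ln z,\qquad C:=C_k,\qquad Y:=-\ln|\dot z_k|,\qquad A:=\min\{C,Y\},$$

$$D:=A-L,\qquad\Gamma:=C-A,\qquad\Phi:=\tfrac12(A+C)=L+D+\tfrac12\Gamma .$$

Thus $C$ and $Y$ measure how little the iterate depends on $\phi$ and on $h$, respectively. The value $Y=+\infty$ is allowed. A prime on $C,Y,A,\Phi$ denotes the value at $k'$.

We write $X\preceq X_1$ for $X\le X_1+ck'$, and $X\lesssim X_1$ for $X\le c^{k'}X_1$. The following values will be used:

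| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\kappa^{n+1}$ | 1.419… | 1.690… | 2.014… | 2.4 | 2.859… |
| $\mu_n:=3\cdot2^n/(2^n+2)$ | 3/2 | 2 | 12/5 | 8/3 | 48/17 |

In particular $\mu_n\le\kappa^{n+2}$, with equality for $n=3$.

**Lemma 5.** *Every block satisfies*

$$(19)\qquad D\succeq0,\qquad0\le\Gamma\preceq A/2,\qquad\Phi'\le C'\preceq3L\preceq3\Phi .$$

*If $n+r\le6$, then $\Phi'\preceq\kappa^{n+1}\Phi$, except for the blocks called exceptional in the proof. These have $n=1$ and $\Phi'\preceq\frac{22}{15}\Phi$.*

**Proof.** Lemma 3 gives $W_j\le c^nz$ for $k\le j\le m$. Together with (15) this proves $D\succeq0$, and hence $L\preceq\Phi$. Lemma 4 and (16) give $C'\preceq3L$.

To bound $\Gamma$, expand $\dot z_k$ by (13), and compare each $z_j$, $j<k$, with $z_i$, where $i\ge j$ is the next long step. This gives

$$|\dot z_k|\lesssim\max_i\ z_i^2\prod_{i<l<k}\eta_l,$$

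where $i$ runs over the long steps before $k$. For each such $i$, Lemma 4 and (16) give $\Delta_k\gtrsim z_i^3\prod_{i<l<k}\eta_l$. Hence $\Delta_k\gtrsim|\dot z_k|^{3/2}$, that is, $C\preceq\frac32Y$. This completes the proof of (19).

Now let $n+r\le6$. Then $z_j\asymp z$ for $k\le j\le m$. Put

$$\theta_j:=-\ln\eta_j,\qquad T_j:=\sum_{k\le l<j}\theta_l,\qquad T:=T_m,\qquad P_j:=\prod_{k\le l<j}\alpha_l .$$

By (13) and (16),

$$(20)\qquad \dot z_j=P_j\dot z_k+O(z^2),\qquad C_j\preceq C+T_j\qquad(k\le j\le k').$$

Note that $T_{k'}=T+O(1)$. We claim that, for $0\le\nu\le n$,

$$(21)\qquad \min\{3L,C_{k+\nu}\}\preceq L+\Gamma+2^\nu D .$$

Suppose first that $A=C$. For $k\le j<m$, (16) gives $C_{j+1}-L\preceq2(C_j-L)$. Here we use $s_j\asymp z$ if $\eta_j\le1/2$, and $C_j\succeq L$ otherwise. This implies (21).

Suppose next that $A=Y$. Then (15) and (20) give

$$(22)\qquad \min\{\theta_j,L\}\preceq D+T_j,\qquad k\le j<m .$$

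If $\theta_j<L$ for all $k\le j<k+\nu$, then $T_{k+\nu}\preceq(2^\nu-1)D$, and (21) follows from (20). Otherwise, (22) at the first $j$ with $\theta_j\ge L$ gives $L\preceq2^{\nu-1}D$. Then the right side of (21) is $\succeq3L$. This proves the claim.

Thus the estimate

$$(23)\qquad C'\preceq\min\{3L,\ L+\Gamma+2^\nu D\}\le\mu_\nu\,(L+D+2^{-\nu}\Gamma)$$

holds for $\nu=n$. The last inequality results from averaging the two entries with the weights $(2^\nu-1)/(2^\nu+2)$ and $3/(2^\nu+2)$.

Let $\varepsilon_0>0$ be a small absolute constant. We distinguish three cases.

*Case 1: $\eta_{m-1}>\varepsilon_0$.* Then $C'\preceq C_{m-1}$, so (23) also holds for $\nu=n-1$. For $n\ge2$ this gives $\Phi'\preceq\mu_{n-1}\Phi\preceq\kappa^{n+1}\Phi$. For $n=1$, (19) gives $\Phi'\preceq C\preceq\frac65\Phi$.

In the other two cases $\eta_{m-1}\le\varepsilon_0$. Put $S:=\dot z_{k'}-P_{k'}\dot z_k$. By (13),

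$$-\frac{S}{\alpha_m\cdots\alpha_{k'-1}}=\beta_{m-1}+\sum_{j=k}^{m-2}\beta_j\,\alpha_{j+1}\cdots\alpha_{m-1}+\sum_{j=m}^{k'-1}\frac{\beta_j}{\alpha_m\cdots\alpha_j}.$$

The first term lies between $0.9z^2$ and $1.1z^2$. The first sum is $O(\varepsilon_0z^2)$. Long steps have $|\alpha_j|\ge1.7$ and $\beta_j\le0.19z_j^2$, so the last sum is at most $0.2z^2$ in modulus. Therefore $|S|\asymp z^2$.

*Case 2: $\eta_{m-1}\le\varepsilon_0$ and $|\dot z_{k'}|\ge|S|/2$.* Then $A'\preceq2L$. Put $N:=2^n$ and $E:=D+\Gamma/N$. We have $E\succeq0$ and $L+E\le\Phi$, and (23) gives

$$\Phi'\preceq\min\{L+NE,\ \tfrac32L+\tfrac12NE,\ \tfrac52L\}.$$

For $L,E\ge0$ the ratio of this minimum to $L+E$ is largest at $NE=L$ or at $NE=2L$. There it equals $2N/(N+1)$ and $5N/(2N+4)$, respectively. For $n=1,\dots,5$ the larger value is $\frac43,\frac53,2,\frac{20}9,\frac{40}{17}$. Each is below $\kappa^{n+1}$.

*Case 3: $\eta_{m-1}\le\varepsilon_0$ and $|\dot z_{k'}|<|S|/2$.* Then $|P_{k'}\dot z_k|\asymp z^2$, that is, $Y+T=2L+O(1)$. By (20),

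$$(24)\qquad \Phi'\le C'\preceq2L+\Gamma .$$

Averaging this with $C'\preceq L+\Gamma+2^nD$ gives

$$\Phi'\preceq\Gamma+\lambda A,\qquad \lambda:=2^{n+1}/(2^n+1).$$

By (19) it follows that $\Phi'\preceq\frac15(4\lambda+2)\Phi$. This factor is $\frac{22}{15}$ for $n=1$, it is $\frac{42}{25}<\kappa^3$ for $n=2$, and it is below $2<\kappa^4$ for $n\ge3$.

If $n=1$ and $\Gamma\le\max\{0,A/4\}$, the factor improves to $\frac{38}{27}<\kappa^2$. The remaining blocks of Case 3, those with $n=1$ and $\Gamma>\max\{0,A/4\}$, are called *exceptional*. ∎

An exceptional block may gain more than the factor $\kappa$ per step. The next lemma shows that the preceding block then makes up for this. Its quantities carry a bar.

**Lemma 6.** *An exceptional block with $r=1$ satisfies $\Phi'\preceq\kappa^2\Phi$ or $\Phi'\preceq\kappa^{\bar n+\bar r+2}\max\{\bar\Phi,0\}$.*

**Proof.** If $\bar n+\bar r\ge7$, Lemma 5 gives $\Phi'\preceq\frac{22}5\bar\Phi$, and $\frac{22}5<\kappa^9$.

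If $\bar n+\bar r\le6$ and $\bar r\ge2$, we use $\frac{22}{15}<\kappa^{5/2}$. Lemma 5 gives $\Phi\preceq\kappa^{\bar n+3/2}\bar\Phi$ and then $\Phi'\preceq\kappa^{\bar n+4}\bar\Phi$.

So let $\bar r=1$ and $\bar n\le5$. Since $\Gamma>0$, we have $Y=A=L+D$. From Case 3 and (22),

$$(25)\qquad \theta_k=L-D+O(1),\qquad L\preceq2D .$$

Further, $s_k\asymp s_m\asymp z$, $\ \eta_k|\dot z_k|\asymp z^2$ and $\dot z_m=O(z^2)$. Apply (14) for $j=k$ and $j=m$. The remainder terms are $O(z|\dot z_k|+z^3)=O(\varepsilon_0\dot z_k^2/z)$ and can be absorbed. With (15) we obtain

$$\dot z_k^2/z\lesssim|\dot z_{k'}|+\eta_k|\ddot z_k| .$$

If the first term on the right is the larger one, then $Y'\preceq L+2D$. With (24) and (25) this gives $\Phi'\preceq\Phi+L/2\preceq\frac43\Phi$, which suffices.

Otherwise, by (25),

$$(26)\qquad -\ln|\ddot z_k|\preceq3D .$$

We estimate $\ddot z_k$ through the preceding block. For $\bar k\le j\le k$ put $u_j:=|\bar P_j\dot z_{\bar k}|$. For $\bar k\le j<k$ we have $z_j\asymp\bar z$, and (15) and (20) show that $u_j=O(\bar z^2)$ or $u_j\lesssim\eta_j\bar z$. In either case

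$$\dot z_j^2/\bar z\lesssim u_{j+1}+\bar z^3 .$$

By (14),

$$|\ddot z_{j+1}|\lesssim\eta_j|\ddot z_j|+\dot z_j^2/\bar z+\bar z^3 .$$

Starting from $|\ddot z_{\bar k}|\lesssim u_{\bar k}$, induction gives $|\ddot z_k|\lesssim u_k+\bar z^3$. Hence (26) implies

$$\min\{\bar Y+\bar T,\ 3\bar L\}\preceq3D.$$

On the other hand, $C\preceq3\bar L$ and $C\preceq\bar C+\bar T\le\bar Y+\bar T+\bar\Gamma$. Therefore

$$(27)\qquad C-3D\preceq\bar\Gamma .$$

If $\bar n=1$, then (24), (25) and (23) for the preceding block give

$$\Phi'\preceq C+L-D\preceq\tfrac43C\preceq2\bar\Phi\preceq\kappa^4\bar\Phi .$$

Let $\bar n\ge2$. We have $C-3D\preceq\Gamma$ by (25), and $\Gamma\ge C/5$ because the block is exceptional. Together with (24) and (27) this gives

$$\Phi'\preceq2L+\Gamma=\tfrac43C-\Gamma+\tfrac23(C-3D)\preceq\tfrac43C-\tfrac56\Gamma+\tfrac12\bar\Gamma\le\tfrac76C+\tfrac12\bar\Gamma .$$

By (23) for the preceding block,

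$$C\preceq\mu_{\bar n}\big(\bar\Phi-(\tfrac12-2^{-\bar n})\bar\Gamma\big)\le\mu_{\bar n}\bar\Phi-\tfrac12\bar\Gamma .$$

Thus $\Phi'\preceq\frac76\mu_{\bar n}\bar\Phi\preceq\kappa^{\bar n+3}\bar\Phi$, since $\frac76<\kappa$. ∎

**Proof of Theorem 2.** The supremum in (18) is at least $W_k$, so it suffices to bound $W_k$ from below.

If all steps from some index on are short, or all are long, Lemma 3 gives $W_j\ge c^{-j-1}$, and we are done.

Otherwise there are infinitely many blocks. Let $k_1<k_2<\dots$ be their first indices, let $\Phi_i$ be the corresponding values of $\Phi$, and put $\Psi_i:=\kappa^{-k_i}\max\{\Phi_i,0\}$. Since $3<\kappa^7$ and $\frac{22}{15}<\kappa^3$, Lemmas 5 and 6 give, for all large $i$,

$$\Psi_{i+1}\le\max\{\Psi_i,\Psi_{i-1}\}+c\,k_{i+1}\kappa^{-k_{i+1}} .$$

The last terms are summable, so $\Psi_i$ is bounded. By (19) we have $C\preceq\frac65\Phi$. Hence $\Delta_k\ge\exp(-c\kappa^k)$ at the first index $k$ of every block.

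Inside a block, Lemma 3 gives $W_j\ge c^{-j}\Delta_k$ for $k\le j\le m$, and $z_m\ge c^{-m}\Delta_k$. Lemma 4 and (16) then give $\Delta_j\ge c^{-j}\Delta_k^3$ for $m<j\le k'$. This proves (18) for all indices. ∎

**Corollary 1.** *For the logarithmic barrier, let $\sigma_0$ be sufficiently small and $U=\{x:|x/\sigma_0-1|\le\sigma_0^{1/4}\}$. Among all admissible schedules, the largest R-order of the worst-case error over $\mathcal F_\varepsilon$ and $U$ equals $(12/5)^{1/5}$. It is attained by (7).*

**Proof.** We have $U=V(\sigma_0)$ for every problem in $\mathcal F_\varepsilon$, and the constants in Lemma 1 are uniform over this family. Hence (7) is admissible and (8) holds uniformly. The reverse bound is (18). ∎

**Remark 3.** Theorem 2 concerns the worst case over a family of problems. It does not cover schedules that occasionally increase, or rules that compute $s_k$ from the current iterate. We have not determined the optimal order for the power barriers. Exponents $1<\gamma<2$, different barriers on different constraints, and nonlinear constraints also remain open.
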